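# AN OUTER-APPROXIMATION ALGORITHM WITH A PRESCRIBED NUMBER OF STEPS FOR THE CANONICAL DC PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat the canonical DC problem in fixed dimension $n\ge2$, with both constraints given by oracles and with known inner and outer bounds on the data. For each $r\ge1$ we give a randomized, always correct algorithm that reaches accuracy $\varepsilon$ in $r$ steps, a step being one batch of evaluations. It uses $O(\varepsilon^{-\alpha_r})$ evaluations in expectation, where the explicit exponent $\alpha_r$ decreases from $n$ to $(n-1)/2$. For small $\varepsilon$ and outer radius at least $n+1$, we prove a matching lower bound, uniformly in $r$.

**Keywords.** Canonical DC Optimization. Reverse Convex Programming. Outer Approximation. Oracle Complexity. Rounds of Adaptivity.

## 1. INTRODUCTION

The subject of this paper is the canonical DC problem (CDC), or reverse convex program:

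$$\text{Minimize } f(x)=\langle c,x\rangle\quad\text{subject to}\quad x\in D\setminus\operatorname{int}G. \tag{1}$$

Here $D=\{h\le0\}$ and $G=\{g\ge0\}$, where $h$ is convex, $g$ is concave, and both are finite on $\mathbb R^n$, $n\ge2$. Let $B$ be the Euclidean unit ball and $S_0=[-1,1]^n$. We assume that, for a known number $R$,

$$S_0\subset D\cap G,\quad g(0)>0,\quad D\subset RB,\quad h\le1\text{ on }2RB,\quad |c|\le1. \tag{2}$$

Any problem with $D$ bounded, $0\in\operatorname{int}D$ and $g(0)>0$ takes this form after rescaling $x$, $h$ and $c$. No smoothness or regularity of the feasible set is assumed. The letter $C$ denotes positive constants depending only on $n$ and $R$.

Outer approximation is a classical approach to CDC. Tuy [2] and Toan [1] proved that their algorithms stop after finitely many steps, and Bigi, Frangioni and Zhang [3] gave general convergence conditions. Rates are known for the related problem of minimizing a DC function. Pirani and Ulus [4] obtained the error $O(k^{-1/n})$ after $k$ cuts, and finiteness for a version with several cuts per step. Pirani [5] obtained $O(\varepsilon^{-d/2})$ steps for $C^2$ data with $d$ directions of curvature. In these bounds the number of steps is a power of $1/\varepsilon$.

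We show that the number of steps can be prescribed, and we find the cost of doing so. Put

$$\theta=\frac2{n+1},\qquad e_k=\sum_{i=0}^{k-1}\theta^i\quad(e_0=0),\qquad \alpha_r=\frac n{1+e_{r-1}}. \tag{3}$$

*For $R\ge n+1$ and small $\varepsilon$, the least worst-case expected number of evaluations with which (1)–(2) can be solved to accuracy $\varepsilon$ in $r$ steps lies between $C^{-1}\varepsilon^{-\alpha_r}$ and $C\varepsilon^{-\alpha_r}$, for every $r\ge1$.*

The upper bound uses only the signs of $h$ and $g$. The lower bound allows values and whole subdifferentials. In particular, the best possible order $\varepsilon^{-(n-1)/2}$ is attained in

$$\frac{\ln\ln(1/\varepsilon)}{\ln((n+1)/2)}+O(1)$$

steps, and this number of steps is optimal up to an additive constant.

The exponent $(n-1)/2$ is classical in polytope approximation [6, 7]. It can be attained without adaptation if projections onto the body are available [8], but a projection is much more informative than an evaluation. Adaptive and non-adaptive approximation by range queries are compared in [9], and doubly logarithmic numbers of batches are familiar from bandit problems [10]. To our knowledge the trade-off (3) is new.

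There are four sections. Section 2 recalls the earlier algorithm and fixes the way of counting. Section 3 gives the new algorithm and its analysis. Section 4 proves the lower bound and compares the costs for different $r$.

## 2. TOAN'S MODIFICATION OF TUY'S ALGORITHM

Let $f^*$ be the optimal value of (1), with $f^*=+\infty$ if there is no feasible point.

**Definition.** A point $x$ is an *$\varepsilon$-approximate optimal solution* if

$$h(x)\le\varepsilon,\qquad g(x)\le0,\qquad f(x)\le f^*+\varepsilon.$$

A *correct answer* is such a point, or a true statement that (1) is infeasible.

**ALGORITHM 1** ([1], in outline)

*Initialization.* Take a polytope $P\supset D$ and a level $\gamma\ge\max_Df+\varepsilon$.

*Step $k=1,2,\dots$* Let $w$ minimize $f$ on $P$, and let $x$ minimize $g$ on $P\cap\{f\le\gamma-\varepsilon\}$. Stop if this set is empty or $g(x)>0$. Otherwise let $u$ be the first point of $[w,x]$ with $g(u)\le0$.

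a. If $h(u)\le\varepsilon$, record $u$ and put $\gamma=f(u)$.

b. If $h(u)>\varepsilon$, cut $P$ by a linearization of $h$ at $u$.

**Theorem 1** ([1, Theorem 3]). *Algorithm 1 is finite. Its last recorded point is an $\varepsilon$-approximate optimal solution. If no point was recorded, (1) is infeasible.*

From now on, a *test* is a call of the oracle for $h$ and $g$ at one point. A *step* is a batch of tests whose points are all chosen before any of their results is seen. Computations that do not call the oracle are not counted.

**Remark**

- Theorem 1 is proved by compactness. It bounds neither the number of steps nor the number of vertices, whose growth is the main concern of [1].
- Each cut of Algorithm 1 must wait for the preceding one. By (14) below, a method that makes boundedly many tests per step needs at least $C^{-1}\varepsilon^{-(n-1)/2}$ steps in the worst case, with the constant also depending on that bound.

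## 3. THE $r$-STEP ALGORITHM

We approximate $D$ and $G\cap2RB$ at the same time. Let $K$ denote either body, so that $S_0\subset K\subset2RB$. The first $r-1$ steps sample the region where membership in $K$ is still undecided, as in the selective sampling of Cohn, Atlas and Ladner [11]. The last step tests a net of that region, in a distance that measures the effect of a point on the current polytope.

The analysis uses Macbeath regions, whose basic properties are standard [12]. Let $t(z)=1-\|z\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. For $z\in\operatorname{int}K$ put

$$M(z)=(K-z)\cap(z-K),\qquad v(z)=\operatorname{vol}M(z).$$

The body $M(z)$ is convex and symmetric, and it contains $t(z)B$. If $z'\in z+sM(z)$ with $0\le s<1$, then

$$(1-s)M(z)\subset M(z')\subset(1+s)M(z),\qquad |t(z')-t(z)|\le s\,t(z). \tag{4}$$

To see this, write $z'=z+sm$ with $m\in M(z)$. Then $z'=(1-s)z+s(z+m)$ and $z=(z'+s(z-m))/(1+s)$. Now use the convexity of $K$ and the concavity of $t$, which is nonnegative on $K$.

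Call $1/2,1/4,\dots$ the *dyadic* numbers. For dyadic $t$, fix a maximal set $Z_t\subset(1-t)\partial K$ such that the bodies $z+M(z)/5$, $z\in Z_t$, are disjoint. Let $Z=\bigcup_tZ_t$. By the last inequality in (4), these bodies are disjoint for all $z\in Z$.

We say that $z\in Z_t$ *serves* $b\in\partial K$ if $(1-t)b\in z+M(z)/2$. Every $b$ is served by a point of every $Z_t$. Indeed, let $z'=(1-t)b$. By maximality, $z'+M(z')/5$ meets some $z+M(z)/5$. Applying (4) at a common point gives $M(z')\subset\frac32M(z)$, and hence $z'\in z+(\frac15+\frac3{10})M(z)$.

In the next theorem, (a) is a version, summed over all depths, of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount [13], and the use of polarity is their idea. Parts (b) and (c) are known in essentially this form [14, 13].

**Theorem 2.** *For every $\nu>0$ and every dyadic $t$,*

$$\text{(a)}\ \sum_{z\in Z,\ v(z)\le\nu}t(z)^n\le C\nu,\qquad \text{(b)}\ \sum_{z\in Z,\ v(z)\le\nu}v(z)\le C\nu^\theta,\qquad \text{(c)}\ \#Z_t\le Ct^{-(n-1)/2}.$$

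**Proof.** Fix $z\in Z$ and let $\Pi=(K-z)^\circ$ be the polar body. Then $\Pi\subset B/t(z)$, and $M(z)$ consists of those $m$ for which $|\langle p,m\rangle|\le1$ for all $p\in\Pi$. John's theorem gives a point $p_0$ and a centred ellipsoid $E$ with $p_0+E\subset\Pi\subset p_0+nE$. Since $0\in\Pi$, we have $\Pi\subset2nE$, so $E^\circ\subset2nM(z)$.

Let $p\in p_0+E/2$, $p\neq0$. As $p+E/2\subset\Pi$, every $x\in K$ satisfies
$$\langle p,x-z\rangle+\tfrac12\max_{q\in E}\langle q,x-z\rangle\le1.$$
Consequently

$$z+M(z)\subset\{x\in K:\langle p,x-z\rangle\ge-1\}\subset z+4E^\circ\subset z+8nM(z). \tag{5}$$

Let $\Omega(z)$ be the set of directions $p/|p|$ of these vectors, and $\omega(z)$ its spherical measure. In polar coordinates, $\operatorname{vol}(E/2)\le\omega(z)t(z)^{-n}/n$. Also $\operatorname{vol}E\cdot\operatorname{vol}E^\circ=(\operatorname{vol}B)^2$. Therefore $t(z)^n\le Cv(z)\omega(z)$.

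Now fix a unit vector $u$, and consider all $z\in Z$ with $u\in\Omega(z)$ and $v(z)\le\nu$. By (5), each body $z+M(z)$ lies in a cap of $K$ with outer normal $u$ and volume at most $(8n)^n\nu$. These caps are nested, and the bodies $z+M(z)/5$ are disjoint. So the sum of these $v(z)$ is at most $(40n)^n\nu$. Integration over $u$ proves (a).

Disjointness and (4) also give
$$\sum_{t(z)\le s}v(z)\le5^n\operatorname{vol}\{x\in K:t(x)\le6s/5\}\le Cs.$$
By this and (a), the sum in (b) is at most $Cs+C\nu^2s^{-n}$; take $s=\nu^\theta$. In the same way $\#Z_t\le Ct/\nu+C\nu t^{-n}$; take $\nu=t^{(n+1)/2}$. ∎

For a polytope $S$ write $S[y]=\operatorname{conv}(S\cup\{y\})$. After $k$ steps, the tests made for $K$ define three sets:

- $S_k$, the convex hull of $S_0$ and the tested points that lie in $K$;
- $O_k$, the set of $y\in2RB$ such that $S_k[y]$ contains no tested point outside $K$;
- $U_k=O_k\setminus S_k$, the undecided region.

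We have $S_k\subset K\subset O_k$ and $U_k\subset U_{k-1}$, and $U_k$ contains no point tested so far. If $y\in O_k$, then $S_k[y]\subset O_k$. Membership in these sets is decided by linear programming.

**ALGORITHM 2**

*Initialization.* Given $r\ge1$ and $0<\varepsilon\le1$, put
$$\eta=\frac{\varepsilon}{16R},\qquad\tau=(1+\eta)^4,\qquad Q=\varepsilon^{-\alpha_r},\qquad\lambda_0=1,\qquad\Gamma=\frac\eta{\sqrt n}\,\mathbb Z^n.$$
Perform the following steps for $K=D$ and $K=G\cap2RB$ simultaneously, keeping separate records.

*Step $k=1,\dots,r-1$.* Put $\lambda_k=2^{k-r}Q\lambda_{k-1}^\theta$. Test the points of a Poisson process of intensity $\lambda_k$ on $U_{k-1}$.

*Step $r$.* Let $d(y,y')$ be the Hausdorff distance between $S_{r-1}[y]$ and $S_{r-1}[y']$. Choose greedily a maximal set $W\subset\Gamma\cap O_{r-1}$ such that $d(w,w')>\eta$ for distinct $w,w'\in W$. Test $w/(1+\eta)$ for all $w\in W$.

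*Output.* Let $S'$ and $S''$ be the polytopes $S_r$ obtained for $D$ and $G\cap2RB$ respectively. Minimize $f$ on $\tau S'\setminus\operatorname{int}S''$, by one linear program for each facet of $S''$.

a. If this set is empty, declare (1) infeasible.

b. Otherwise return $\tau\bar x$, where $\bar x$ is a minimizer.

**Theorem 3.** *Under (2), Algorithm 2 stops after $r$ steps and always gives a correct answer. The expected number of tests is at most $C\varepsilon^{-\alpha_r}$, and so is the expected number of vertices of $S'$ and $S''$. The constant does not depend on $r$ or $\varepsilon$.*

**Proof.** *1) Correctness.* We first show that $K\subset\tau S_r$. Let $y\in K$ and $y_1=y/(1+\eta)$. The ball $y_1+\frac\eta2B$ lies in $K$ and contains a point $y_2\in\Gamma$. By maximality, $d(y_2,w)\le\eta$ for some $w\in W$. Then $w\in K+\eta B\subset(1+\eta)K$, so $w/(1+\eta)\in S_r$. Hence
$$y_1\in S_{r-1}[w]+\tfrac32\eta B\subset(1+\tfrac52\eta)S_r,$$
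and $y\in\tau S_r$.

It follows that $\tau S'\setminus\operatorname{int}S''$ contains the feasible set. This justifies output a, and gives $f(\bar x)\le f^*$ in case b.

Let $x=\tau\bar x$, and note that $\tau^2\le1+11\eta<2$. Then $|x|<2R$, and $x$ is outside $\operatorname{int}(\tau S'')\supset\operatorname{int}(G\cap2RB)$. Thus $g(x)\le0$. Next, $x=\tau^2y=(2-\tau^2)y+(\tau^2-1)(2y)$ for some $y\in D$, so $h(x)\le\tau^2-1\le\varepsilon$. Finally, $f(x)-f(\bar x)\le(\tau-1)\tau R\le\varepsilon$.

*2) Good and bad points.* Fix $k\le r-1$. Call $z\in Z_t$ *good* if $z+\frac34M(z)\subset S_k$ and $(1+t)b\notin O_k$ for every $b$ served by $z$. Otherwise call it *bad*. The sets $S_k$ and $O_k$ are star-shaped about $0$. Hence, for $s\geq0$,

$$\text{if a good }z\in Z_t\text{ serves }b\text{ and }sb\in U_k,\text{ then }|s-1|<t. \tag{6}$$

We claim that

$$\Pr(z\text{ is bad})\le C\exp(-32^{-n}\lambda_kv(z)). \tag{7}$$

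For $k=0$ this holds because $v(z)\le C$. Let $k\ge1$ and $M=M(z)$. Cover $z+(3R+1)M$ by at most $C$ fixed translates of $M/32$. A translate can lie in $U_k$ only if it lies in $U_{k-1}$ and receives no point at step $k$. This has probability at most $\exp(-32^{-n}\lambda_kv(z))$.

Suppose that none of the translates lies in $U_k$. We show that $z$ is good. For each $q\in z+(3R+1)M$, the body $q+M/16$ contains one of the translates, and hence a point outside $U_k$.

If $q\in z+\frac{15}{16}M$, that point lies in $K$, and so in $S_k$. Thus $z+\frac{15}{16}M\subset S_k+\frac1{16}M$. Comparing support functions, we get $z+\frac78M\subset S_k$.

Now let $z$ serve $b$. Then $(1-t)b+M/4\subset S_k$, so $S_k[(1+t)b]$ contains
$$A=\tfrac34(1+t)b+\tfrac14\bigl((1-t)b+M/4\bigr)=(1+t/2)b+M/16.$$
Choose $u$ with $\langle u,b\rangle=\max_K\langle u,\cdot\rangle=1$. Since $(1-t)b+M/2\subset K$, we have $|\langle u,\cdot\rangle|\le2t$ on $M$. Hence $\langle u,\cdot\rangle>1$ on $A$, and $A$ misses $K$.

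The centre of $A$ lies in $z+(3R+1)M$, because $|b|\le2R$ and $tB\subset M$. So $A$ contains a point outside $U_k$, and this point must be outside $O_k$. Therefore $(1+t)b\notin O_k$, and (7) is proved.

Insert $e^{-av}=\int_v^\infty ae^{-a\nu}d\nu$ in (7) and apply Theorem 2(a), (b). This gives

$$\mathbb E\sum_{z\text{ bad}}t(z)^n\le C/\lambda_k,\qquad\mathbb E\sum_{z\text{ bad}}v(z)\le C\lambda_k^{-\theta}. \tag{8}$$

*3) The first $r-1$ steps.* Let $sb\in U_k$, where $b\in\partial K$, $0<s\le2R$ and $s\ne1$. Let $t$ be the largest dyadic number with $t\le|s-1|$. Then $|s-1|\le4Rt$. A point $z\in Z_t$ serving $b$ is bad by (6), and $sb\in z+CM(z)$.

Since $\partial K$ has volume zero, (8) yields $\mathbb E\operatorname{vol}U_k\le C\lambda_k^{-\theta}$. The expected number of tests in these steps is therefore
$$\sum_{k=1}^{r-1}\lambda_k\,\mathbb E\operatorname{vol}U_{k-1}\le C\sum_{k=1}^{r-1}2^{k-r}Q\le CQ.$$

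*4) The last step.* Take $k=r-1$ and $S=S_{r-1}$. We prove that

$$\#W\le C\eta^{-(n-1)/2}+C\eta^{-n}\sum_{z\text{ bad}}t(z)^n. \tag{9}$$

If a point of $Z_{1/2}$ is bad, this follows from $\#(\Gamma\cap2RB)\le C\eta^{-n}$. So assume that all of them are good. Let $t_0$ be the largest dyadic number not exceeding $\eta$.

At most one point of $W$ lies in $S$. Write any other point of $W$ as $y=sb$, with $b\in\partial K$ and $s>0$. Let $t\in[t_0,1/4]$ be the smallest dyadic number such that $b$ is served by a good point $z_1\in Z_{2t}$. Assign $y$ to a point $z\in Z_t$ serving $b$. By minimality, either $t=t_0$ or $z$ is bad.

Put $M=M(z)$. By (6), $|s-1|<2t$, so $y\in z+CM$. From (4) and the inclusion $M(ax)\supset aM(x)$ for $0<a\le1$, we obtain
$$M(z_1)\supset\tfrac23M((1-2t)b)\supset\tfrac49M((1-t)b)\supset\tfrac29M.$$
As $z_1$ is good, it follows that $(1-2t)b+M/18\subset S$.

Let $\sigma_S$ and $\sigma_M$ be the support functions of $S$ and $M$. If $|u|=1$ and $\langle u,y\rangle>\sigma_S(u)$, then
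$$(1-2t)\langle u,b\rangle+\sigma_M(u)/18\le\sigma_S(u)<(1+2t)\langle u,b\rangle,$$
so $\sigma_M(u)\le144Rt$. On the other hand,
$$d(y,y')=\max_{|u|=1}\bigl|\max\{\sigma_S(u),\langle u,y\rangle\}-\max\{\sigma_S(u),\langle u,y'\rangle\}\bigr|.$$
Hence, if $y$ and $y'$ are both assigned to $z$ and $y-y'\in aM$, then $d(y,y')\le144Rta$.

Take $a=\eta/(144Rt)<1$. For the points $y$ assigned to $z$, the bodies $y+aM/2$ are disjoint and lie in $z+CM$. So there are at most $C(t/\eta)^n$ such points. Summing over $z$, and using Theorem 2(c) for $Z_{t_0}$, we obtain (9).

Finally, $\sum_{i\ge0}(i+1)\theta^i\le9$, so $\lambda_{r-1}\ge2^{-9}Q^{e_{r-1}}$. Also $\varepsilon^{-n}=Q^{1+e_{r-1}}$ and $\alpha_r>(n-1)/2$. Thus (8) and (9) give $\mathbb E\,\#W\le CQ$. Every vertex of $S_r$ is a tested point or a vertex of $S_0$, which completes the proof. ∎

**Remark.** There is also a deterministic $r$-step algorithm with at most $C\varepsilon^{-\alpha_r}\ln(2/\varepsilon)$ tests.

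By the net theorem [15], for any probability measure and $0<\delta\le1$, some $C\delta^{-1}\ln(2/\delta)$ points drawn from it meet every ellipsoid of measure at least $\delta$. Put $a=\lambda_k\operatorname{vol}U_{k-1}$. Together with John's theorem, this gives at most $Ca\ln(2+a)$ points meeting every convex body in $U_{k-1}$ of volume at least $1/\lambda_k$.

Test these points in place of the Poisson sample. Then every bad $z$ has $v(z)\le C/\lambda_k$, so (8) holds without expectations. Parts 3 and 4 give the stated bound.

## 4. COMPUTATIONAL COST

We now show that no $r$-step method is essentially cheaper. Call an oracle *local* if it gives the same reply at a point for any two pairs $(h,g)$ that agree near that point. Values, subdifferentials and higher derivatives are all local information.

**Theorem 4.** *Let $R\ge n+1$. There is $\varepsilon_0=\varepsilon_0(n,R)>0$ such that the following holds for all $r\ge1$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a randomized algorithm with a local oracle makes at most $r$ steps. Suppose also that, on every problem satisfying (2), it is correct with probability at least $2/3$ and makes at most $Q$ tests in expectation. Then $Q\ge C^{-1}\varepsilon^{-\alpha_r}$.*

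The hard function is a maximum of random pieces, each of which hides the later ones. This device is standard in parallel lower bounds [16]. Here the pieces describe a boundary on $r$ successively finer scales.

**Proof.** *1) A random convex function.* Put $m=n-1$, and write points as $(x,y)\in\mathbb R^m\times\mathbb R$. Let $1\le N_1\le\dots\le N_r$ be powers of two, and put
$$\ell_j=1/N_j,\qquad\delta_j=\ell_j^2/128\qquad(1\le j\le r).$$
The *cells of level $j$* are the closed cubes of side $\ell_j$ in the regular subdivision of $[0,1]^m$. For $0\le j\le r$ put
$$\gamma_j=2^{j-r},\qquad\psi_j(s)=s+(\tfrac12-\tfrac14\gamma_j)|s|.$$
Each $\psi_j$ is convex, with slopes in $[\frac12,\frac32]$. For $k>j$ we have $\psi_k(s)\le\psi_j(s)-\gamma_j|s|/4$.

Let $\beta(x)=\kappa\prod_i(x_i(1-x_i))^3$ on $[0,1]^m$, and $\beta=0$ elsewhere. This is a $C^2$ function. Choose $\kappa=\kappa(n)>0$ so that $\beta\le1/128$ and $\|\nabla^2\beta\|\le1$.

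To each cell $I=x_I+\ell_j[0,1]^m$ of level $j<r$ attach a variable $\xi_I$, uniform in $[0,1]$, and the function $\beta_I(x)=\ell_j^2\beta((x-x_I)/\ell_j)$. Define
$$\varphi_0(x)=|x|^2-n-1,\qquad\varphi_j=\varphi_{j-1}+\gamma_j\sum_{I\text{ of level }j}\xi_I\beta_I,\qquad w_j(x,y)=y+\varphi_j(x).$$
Since $\sum_{j<r}\gamma_j<1$, all eigenvalues of $\nabla^2\varphi_j$ are at least $1$, and

$$0\le w_k-w_j\le\delta_{j+1}\qquad(0\le j\le k<r). \tag{10}$$

To each cell $I$ of level $r$ attach a point $a_I$, uniform in the concentric cube of side $\ell_r/2$, and a number $d_I$, uniform in $[0,\delta_r]$. All attached variables are independent. Put
$$L_I=y+\varphi_{r-1}(a_I)+\langle\nabla\varphi_{r-1}(a_I),x-a_I\rangle+d_I,\qquad T_I=\psi_r(L_I)+\frac{\ell_r}{32}|x-a_I|.$$
Let $s=|x-a_I|$. Then $L_I\le w_{r-1}+\delta_r-s^2/2$. As $\psi_r$ has slopes $3/4$ and $5/4$,
$$T_I\le\psi_r(w_{r-1})+\tfrac54\delta_r-\tfrac38s^2+\tfrac1{32}\ell_rs.$$
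The last two terms sum to at most $\delta_r/12$, and to at most $-2\delta_r$ when $s\ge\ell_r/4$. Hence

$$T_I\le\psi_r(w_{r-1})+2\delta_r\ \text{ everywhere},\qquad T_I<\psi_r(w_{r-1})\ \text{ if }x\notin I. \tag{11}$$

Define the convex function
$$F=\max\bigl\{-y-2,\ \max_{0\le j<r}\psi_j(w_j),\ \max_IT_I\bigr\}.$$
By (10) and (11), $F$ and all $L_I$ are negative on $S_0$, and $F\le9R^2$ on $2RB$. Moreover
$$\{F\le0\}\subset\{-2\le y\le n+1-|x|^2\}\subset(n+1)B.$$
At the point $p_I=(a_I,-\varphi_{r-1}(a_I)-d_I)$ we have $L_I=T_I=0$, and all other terms of $F$ are nonpositive. So $F(p_I)=0$.

*2) What a test can reveal.* For a cell $I$ of level $j$, call the variables attached to $I$ and to its subcells of higher levels the *variables under $I$*. The closed set
$$V_I=\{(x,y):x\in I,\ |w_{j-1}(x,y)|\le16\delta_j/\gamma_{j-1}\}$$
does not depend on them. We claim that *outside $V_I$, neither does $F$.*

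First suppose that $|w_{j-1}|>16\delta_j/\gamma_{j-1}$. By (10) and (11), every $\psi_k(w_k)$ with $k\ge j$, and every $T_J$, is at most
$$\psi_{j-1}(w_{j-1})-\tfrac14\gamma_{j-1}|w_{j-1}|+\tfrac72\delta_j<\psi_{j-1}(w_{j-1}).$$
So all these terms can be dropped from the maximum.

Next suppose that $x\notin I$. The terms $T_J$ with $J\subset I$ can be dropped, by (11) and $\psi_r\le\psi_{r-1}$. The remaining terms do not involve the variables under $I$. This proves the claim.

*3) Two problems.* Put $\rho=9R^2\varepsilon$, fix any unit vector $c$, and assume that

$$256\rho N_r^2\le1. \tag{12}$$

The *basic problem* has $h=F/(9R^2)$ and $g=2\rho-F$. No point satisfies both $h\le\varepsilon$ and $g\le0$, so its only correct answer is "infeasible".

For a cell $I$ of level $r$, the *modified problem* has the same $h$, and $g_I=\min\{g,-L_I\}$ in place of $g$. It has the feasible point $p_I$. Both problems satisfy (2). Since $F\ge T_I$, they agree outside the closed set
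$$Y_I=\{(x,y):|L_I|\le8\rho,\ |x-a_I|\le64\rho/\ell_r\}.$$
By (12), $Y_I\subset I\times\mathbb R$.

Choose $x^*$ uniformly in $[0,1]^m$, independently of everything else. Let $I_1\supset\dots\supset I_r$ be the cells containing it, which are almost surely unique. From now on the algorithm is run on the basic problem, so its run is independent of $x^*$.

Let $E$ be the event that it tests a point of $Y_{I_r}$. Outside $E$, the same random choices give the same answer on the problem modified at $I_r$. The answer "infeasible" has probability at least $2/3$ on the basic problem and at most $1/3$ on the modified one. Also, a point lies in at most $2^m$ cells of any one level. Therefore, if $q_j$ is the number of tested points with $x\in I_j$,

$$\Pr(E)\ge\tfrac13,\qquad\mathbb E\,q_j\le2^m\ell_j^mQ. \tag{13}$$

The number of steps has not yet been used. We may therefore apply (13) to the construction with a single level, taking $N_1$ as large as (12) allows. Since $\Pr(E)\le\mathbb E\,q_1$, every algorithm, whatever its number of steps, satisfies

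$$Q\ge C^{-1}\varepsilon^{-(n-1)/2}. \tag{14}$$

We choose $\varepsilon_0$ so that such an $N_1$ exists and (14) forces $Q\ge1$.

*4) One level per step.* Return to $r$ levels. Assume (12) and

$$N_{j+1}\ge100mN_j/\gamma_j\qquad(1\le j<r). \tag{15}$$

For $0\le j<r$, let $E_j$ be the event that a point of $V_{I_{j+1}}$ is tested in the first $j$ steps. Put $E_r=E$. Since $E_0$ is empty,
$$\Pr(E)\le\sum_{j=1}^r\Pr(E_j\setminus E_{j-1}).$$

Fix $j$. Condition on the random choices of the algorithm, on $I_j$, and on all attached variables except those under $I_j$. By part 2 and locality, all replies outside $V_{I_j}$ are now fixed. By induction on the steps, this determines whether $E_{j-1}$ occurs. If it does not occur, all points tested in the first $j$ steps are determined too. The variables under $I_j$ keep their original distribution, and $x^*$ is uniform in $I_j$ and independent of them.

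*Case $j<r$.* Call $I_{j+1}$ *central* if its distance from $\partial I_j$ is at least $\gamma_j\ell_j/(100m)$. If it is not central, then by (15) the point $x^*$ is within twice that distance of $\partial I_j$. This has probability at most $\gamma_j/25$. On a central cell,
$$\beta_{I_j}\ge\kappa\ell_j^2\bigl(\gamma_j/(200m)\bigr)^{3m}.$$

Consider one of the determined points $(x,y)$ with $x\in I_j$. The probability that $x\in I_{j+1}$ is at most $2^m(\ell_{j+1}/\ell_j)^m$. At this point $w_j=w_{j-1}+\gamma_j\xi_{I_j}\beta_{I_j}(x)$. So, given a central cell $I_{j+1}$ containing $x$, the inequality $|w_j|\le16\delta_{j+1}/\gamma_j$ has probability at most $C\gamma_j^{-3m-2}(\ell_{j+1}/\ell_j)^2$.

Sum over the points, remove the conditioning and use (13). For a constant $A=A(n,R)\ge1$ we get
$$\Pr(E_j\setminus E_{j-1})\le\gamma_j/25+A^{r-j}QN_j^2N_{j+1}^{-(n+1)}.$$

*Case $j=r$.* Write $I=I_r$. A determined point satisfies $|x-a_I|\le64\rho/\ell_r$ with probability at most $(256\rho/\ell_r^2)^m$. Given $a_I$, it satisfies $|L_I|\le8\rho$ with probability at most $16\rho/\delta_r$. By (13), after enlarging $A$,
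$$\Pr(E_r\setminus E_{r-1})\le AQ\varepsilon^nN_r^{n+1}.$$

Altogether, (12) and (15) imply

$$\frac14\le\sum_{j=1}^{r-1}A^{r-j}Q\,\frac{N_j^2}{N_{j+1}^{n+1}}+AQ\varepsilon^nN_r^{n+1}. \tag{16}$$

*5) Choice of the scales.* It suffices to prove that

$$Q^{1+e_{r-1}}\ge C^{-1}\varepsilon^{-n}. \tag{17}$$

Let $\Lambda=\max\{(33A)^3,(400m)^{n+1}\}$. Note that $\theta\le2/3$ and
$$1+e_{r-1}=\frac{2n}{n-1}-\frac{\theta^{r-1}}{1-\theta}.$$
If $Q^{\theta^{r-1}}<\Lambda^2$, then $Q^{1+e_{r-1}}\ge\Lambda^{-6}Q^{2n/(n-1)}$, and (17) follows from (14).

Suppose instead that $Q^{\theta^{r-1}}\ge\Lambda^2$. For $0\le j<r$ put $\mu_j=Q^{e_j}\Lambda^{r-j+2}$, and let $N_{j+1}$ be the least power of two with $N_{j+1}^{n+1}\ge\mu_j$. Thus $N_{j+1}<2\mu_j^{1/(n+1)}$.

For $1\le j<r$ we have $\theta^{j-1}\ge(r-j)\theta^{r-1}$. Hence
$$\mu_j/\mu_{j-1}=Q^{\theta^{j-1}}/\Lambda\ge\Lambda^{r-j},$$
which gives (15). Since $e_j=1+\theta e_{j-1}$, we also have
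$$QN_j^2N_{j+1}^{-(n+1)}\le4Q\mu_{j-1}^\theta/\mu_j\le4\Lambda^{-(r-j)/3}.$$
The sum in (16) is therefore at most $4\sum_{i\ge1}33^{-i}=1/8$.

If (12) holds, (16) now gives $QN_r^{n+1}\ge C^{-1}\varepsilon^{-n}$. If (12) fails, then $N_r^{n+1}\ge C^{-1}\varepsilon^{-(n+1)/2}$, and (14) gives the same inequality. As $N_r^{n+1}\le2^{n+1}\Lambda^3Q^{e_{r-1}}$, we obtain (17) in both cases. ∎

**Corollary.** *Fix $n\ge2$ and $R\ge n+1$, and let $\varepsilon\to0$. The problems (1)–(2) can be solved in $r(\varepsilon)$ steps with $O(\varepsilon^{-(n-1)/2})$ expected tests if and only if*
$$r(\varepsilon)\ge\frac{\ln\ln(1/\varepsilon)}{\ln((n+1)/2)}-O(1).$$

**Proof.** By (3),
$$\alpha_r-\frac{n-1}2=\frac{\theta^{r-2}}{1+e_{r-1}},\qquad1\le1+e_{r-1}\le4.$$
The constants in Theorems 3 and 4 do not depend on $r$. So the stated cost is attainable exactly when $\theta^{r(\varepsilon)}\ln(1/\varepsilon)$ stays bounded. ∎

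The following table lists the exponents for the dimensions of the test problems in [1]. Its entries come from (3); no numerical experiments are reported here.

| $n$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r$ unrestricted |
|---|---|---|---|---|---|
| 2 | 2 | 1 | 3/4 | 9/14 | 1/2 |
| 3 | 3 | 3/2 | 6/5 | 12/11 | 1 |
| 5 | 5 | 5/2 | 15/7 | 45/22 | 2 |
| 8 | 8 | 4 | 18/5 | 81/23 | 7/2 |

*Table: The optimal exponent $\alpha_r$ for $n$ variables and $r$ steps.*

Most of the benefit of adaptation comes in the first few steps. For each number of steps, values and subgradients save at most a constant factor over signs in the worst case. These conclusions concern the evaluations of $h$ and $g$ together. We claim no optimality for the arithmetic between steps, or for problems in which one constraint is known explicitly.
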